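\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\XX}{\mathbb X}
\newcommand{\UU}{\mathbb U}
\newcommand{\EE}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\rt}{\rho_{\rm tube}}
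\newcommand{\ra}{\rho_{\rm aff}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\row}{row}

\title{\bf Worst-case conservatism of model predictive safety certification\\ under asymmetric constraints and disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tube-based safety filters scale to large systems, but they can fail to certify a system that a nonlinear controller would keep safe. This paper bounds the factor lost in disturbance size, with disturbances scaled about the origin. We consider stabilizable linear systems with $n$ states and bounded polytopic constraints that contain the origin in their interior. Let $\beta$ be the asymmetry of the constraints, and let $\kappa$ be the factor by which the convex disturbance set exceeds an inscribed origin-centered ellipsoid or zonotope. We prove that some tube with a single static gain loses at most a factor $16n\kappa\sqrt{1+2\ln\beta}$ against all causal controllers. Conversely, for large $n$ and for $\kappa$ up to exponential in $n$, we construct systems with one input, one disturbance and $\beta\le5n\kappa$ on which every affine policy loses a factor of order at least $n\kappa/\ln(1+\kappa)$. For disturbance sets with centroid at the origin and constraints with $\beta\le5n^2$, the worst-case loss is $n^2$ up to logarithmic factors.
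\end{abstract}

\section{Introduction}

A safety filter allows an arbitrary learning algorithm to act on a constrained system by overriding inputs that could lead to a constraint violation. The least restrictive filter is based on the maximal robust control invariant set \cite{bertsekas}, which is rarely available in high dimensions. Even checking that a given polytope is control invariant is coNP-complete \cite{villanueva}.

Model predictive safety certification (MPSC), introduced by Wabersich and Zeilinger \cite{wz}, avoids this set. It plans a nominal backup trajectory and keeps the true state close to it with a linear tube controller \cite{mayne}. Its purpose is to combine scalability with low conservatism. If no tube fits into the constraints, however, the scheme certifies nothing, and the user does not learn whether the system or the method is at fault.

We determine how large this discrepancy can be. As in \cite{wz}, neither the constraints nor the disturbance set are assumed to be symmetric. Reserves and storage levels are bounded on one side, and loads or gusts are often much larger in one direction than in the other. For box-shaped disturbance sets, each kind of asymmetry alone turns out to cost at most a logarithmic factor. Together they can multiply the conservatism.

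\emph{Contributions:}
Section~\ref{sec:problem} defines conservatism as the ratio between the largest disturbance that any controller tolerates and the largest one that a tube certifies. In Section~\ref{sec:upper} we bound it by
\[
16\,n\,\kappa\,\min\{\sqrt n,\sqrt{1+2\ln\beta}\}.
\]
The bound holds for the recursively feasible scheme of \cite{wz} with one static gain. It does not depend on the time constants of the system or on the numbers of inputs and constraints. The gain is obtained from a fixed-point theorem, and we also give a constructive design with several gains that loses a further factor of two.

Section~\ref{sec:lower} shows that the product $n\kappa$ is necessary up to a logarithm, for large $n$ and $\kappa\le e^{c_0n}$ with an absolute constant $c_0>0$. This holds for a scalar disturbance and for all affine policies, including time-varying ones with unlimited memory. For disturbance sets with centroid at the origin and $\beta\le5n^2$, the worst case lies between constant multiples of $n^2/\ln n$ and $n^2\sqrt{\ln n}$. Without a restriction on $\beta$ our upper bound is $16n^{5/2}$, and we do not close that gap. Section~\ref{sec:example} gives five-state systems with a one-sided disturbance and arbitrarily large conservatism.

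\emph{Related work:}
Stoorvogel \cite{stoorvogel} showed that nonlinear controllers can outperform linear ones in peak-to-peak control. Quantitative comparisons are mostly known from adjustable robust optimization. Affine policies are optimal for a class of multistage problems with a scalar state \cite{bip}. In two-stage problems they are optimal when the uncertainty set is a simplex, and in two-stage covering problems their worst-case loss is essentially the square root of the dimension \cite{bg}. The symmetry and shape of the uncertainty set enter the guarantees of \cite{bgs,bb}. For the related one-step problem of zonotope containment, the linear relaxation loses at most a constant times the square root of the number of generators \cite{kulmburg}. We are not aware of a published bound that is uniform over the dynamics for infinite-horizon safety under general polytopic constraints. Our quadratic lower bound uses a simplex, the case in which the two-stage loss vanishes.

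The proofs use several classical tools. These are the bounded real lemma \cite{lmi}, the comparison of peak gain and Hankel singular values by Boyd and Doyle \cite{boyddoyle}, randomized rounding of semidefinite programs in the spirit of \cite{nesterov}, and the Calder\'on--Zygmund inequality \cite{coifman}.

\emph{Notation:}
The Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$, and $h_{\mathcal S}(q)=\sup_{x\in\mathcal S}q^\top x$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|q\|_Q^2=q^\top Qq$. Further, $a_\pm=\max\{\pm a,0\}$, $\mathbf 1$ is the vector of ones, and $g*s$ is convolution on $\ZZ$. The constants $c_0,c_1,c_2,n_0$ are positive and absolute.

\section{Problem description}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad w(k)\in\cW,
\end{equation}
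with measured state $x(k)\in\RR^n$ and with $n_c$ state and input constraints
\[
(x,u)\in\cZ=\XX\times\UU=\{(x,u)\mid Cx+Du\le\mathbf 1\}.
\]
Throughout, $(A,B)$ is stabilizable, $\cZ$ is bounded, and $\cW\ne\{0\}$ is compact and convex with $0\in\cW$.

\begin{definition}\label{def:classes}
The disturbance set $\cW$ is
\begin{enumerate}
\item[(i)] \emph{tolerable} if there is a nonempty set $\cC\subseteq\XX$ such that each $x\in\cC$ admits $u\in\UU$ with $\{Ax+Bu\}\oplus\cW\subseteq\cC$;
\item[(ii)] \emph{affinely tolerable} if there are an initial state and a policy, with each $u(k)$ an affine function of $w(0),\dots,w(k-1)$, that satisfy the constraints at all times for all disturbance sequences;
\item[(iii)] \emph{tube certifiable} if there are a stabilizing gain $K$, a nonempty set $\Omega$ with $(A+BK)\Omega\oplus\cW\subseteq\Omega$, and a nonempty set $\mathcal X_f\subseteq\XX\ominus\Omega$ that is control invariant for $z(k+1)=Az(k)+Bv(k)$ with $v(k)\in\UU\ominus K\Omega$.
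\end{enumerate}
The suprema of all $\rho>0$ for which $\rho\cW$ has these properties are $\rho^*$, $\ra$ and $\rt$. The \emph{conservatism} of MPSC is $\rho^*/\rt$.
\end{definition}

Property (i) holds exactly when some causal controller is safe from some initial state, since $\cC$ can be taken as the set of all states that it visits. Property (iii) collects the ingredients of the recursively feasible MPSC scheme \cite[Section III-B]{wz}. It implies (ii), by applying $u=v+K(x-z)$ along a nominal trajectory in $\mathcal X_f$. Hence $0<\rt\le\ra\le\rho^*<\infty$. By linearity, shrinking $\cW$ by some factor is equivalent to relaxing $\cZ$ by that factor.

\begin{definition}\label{def:asym}
The \emph{asymmetry} of the constraints is the least $\beta\ge1$ with $-\cZ\subseteq\beta\cZ$. The set $\cW$ has \emph{eccentricity at most} $\kappa$ if $\cE\subseteq\cW\subseteq\kappa\cE$ for a finite sum of ellipsoids
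\begin{equation}\label{eq:E}
\cE=\Big\{\textstyle\sum_iE_i\omega_i\ \Big|\ \|\omega_i\|\le1\Big\},\qquad E_i\ne0 .
\end{equation}
\end{definition}

Origin-centered ellipsoids, boxes and zonotopes have $\kappa=1$. A box $\prod_i[-a_i,b_i]$ with $a_i,b_i>0$ has eccentricity at most $\max_i\max\{a_i/b_i,b_i/a_i\}$. We abbreviate
\begin{equation}\label{eq:L}
L=\min\{\sqrt n,\sqrt{1+2\ln\beta}\}.
\end{equation}

\section{A guarantee for model predictive safety certification}\label{sec:upper}

Replacing $\cZ$ by $\cZ\cap(-\cZ)$ could lose a factor $\beta$. Instead, we let the tube move to a suitable steady state and work with the dual variables of this choice. We first treat sets of the form \eqref{eq:E}.

\begin{assumption}\label{ass:tol}
The set $\cE$ in \eqref{eq:E} is tolerable.
\end{assumption}

\subsection{Placement of the tube}

For a stabilizing gain $K$, let $A_K=A+BK$ and $C_K=C+DK$. Let $\Omega_K$ be the closure of $\bigoplus_{t\ge0}A_K^t\cE$. This invariant tube tightens constraint $j$ by
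\begin{equation}\label{eq:ell}
\ell_j(K)=\sum_{t\ge0}\sum_i\|\row_j(C_K)A_K^tE_i\| .
\end{equation}
Let $\cM$ be the polytope of all $\mu\ge0$ with $\mathbf 1^\top\mu=1$ for which some $\bar q$ satisfies
\begin{equation}\label{eq:M}
\bar q=A^\top\bar q+C^\top\mu,\qquad 0=B^\top\bar q+D^\top\mu .
\end{equation}
By linear programming duality, every $\ell\in\RR^{n_c}$ satisfies
\begin{equation}\label{eq:lp}
\min_{z=Az+Bv}\ \max_j\,(Cz+Dv+\ell)_j=\max_{\mu\in\cM}\mu^\top\ell .
\end{equation}
The minimum is finite because $\cZ$ is bounded, so $\cM$ is nonempty. Consequently, if $\mu^\top\ell(K)\le\alpha$ for all $\mu\in\cM$, then $\cE/\alpha$ is tube certifiable, with $\Omega=\Omega_K/\alpha$ and a single steady state as terminal set.

\subsection{A necessary condition for safety}

The next lemma is the only place where an arbitrary nonlinear controller enters. For $\mu\in\cM$ we set
\[
\nu_j=\mu_j+\frac1{n_c\beta},\qquad |y|_\nu=\max_j\frac{(\EE y_j^2)^{1/2}}{\nu_j},
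\]
where $y$ is a random vector in $\RR^{n_c}$. Note that $\sum_j\nu_j\le2$.

\begin{lemma}\label{lem:adv}
Let Assumption~\ref{ass:tol} hold and let $\mu\in\cM$. Let $(q,y)$ be a zero-mean, square-integrable random vector with $B^\top q+D^\top y=0$. Put $r=A^\top q+C^\top y$ and $\Sigma=\Cov r$. If $\Cov q\preceq\Sigma$, then
\[
\sum_i\big(\tr E_i^\top\Sigma E_i\big)^{1/2}\le5.1\,L\,|y|_\nu .
\]
\end{lemma}

\begin{proof}
By homogeneity it suffices to prove the bound $5.1L$ when $|y|_\nu\le1$.

We first pass to a rotation-invariant distribution. Let $\xi$ be uniform on the sphere of radius $\sqrt n$ in $\RR^n$, so that $\Cov\xi=I$. With $\dagger$ denoting the pseudoinverse, define
\[
\hat r=\Sigma^{1/2}\xi,\qquad
\begin{pmatrix}\hat q\\ \hat y\end{pmatrix}
=\EE\left[\begin{pmatrix}q\\ y\end{pmatrix}r^\top\right](\Sigma^{1/2})^\dagger\xi .
\]
This is the linear regression of $(q,y)$ on $r$, evaluated at $\hat r$. Therefore $B^\top\hat q+D^\top\hat y=0$, $A^\top\hat q+C^\top\hat y=\hat r$, and $\Cov(\hat q,\hat y)\preceq\Cov(q,y)$. Since $\Cov\hat q\preceq\Sigma$, we have $\hat q=\Sigma^{1/2}T\xi$ with $\|T\|\le1$. Such a matrix $T$ is a convex combination of orthogonal matrices, each of which preserves the law of $\xi$. Thus
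\begin{equation}\label{eq:order}
\EE f(\hat q)\le\EE f(\hat r)\qquad\text{for every convex }f:\RR^n\to\RR .
\end{equation}

Next, take $\cC$ from Definition~\ref{def:classes}(i), choose an admissible input $u(x)$ for each $x\in\cC$, and let $\cC'=\{Ax+Bu(x)\mid x\in\cC\}$. Both sets are bounded, and $h_{\cC'}+h_{\cE}\le h_{\cC}$. With $\bar q$ from \eqref{eq:M}, put
\[
\tilde q=\bar q+\hat q/L,\qquad \tilde r=\bar q+\hat r/L,\qquad \tilde y=\mu+\hat y/L .
\]
Then $\tilde r^\top x=\tilde q^\top(Ax+Bu)+\tilde y^\top(Cx+Du)$ for all $(x,u)$. On $\cZ$, each entry of $Cx+Du$ lies in $[-\beta,1]$. Taking the supremum over $x\in\cC$ gives
\[
h_{\cC'}(\tilde r)+h_{\cE}(\tilde r)\le h_{\cC}(\tilde r)
\le h_{\cC'}(\tilde q)+\sum_j\big(\tilde y_j+(1+\beta)(\tilde y_j)_-\big).
\]
We take expectations and remove the terms with $h_{\cC'}$ by \eqref{eq:order}:
\begin{equation}\label{eq:key}
\EE h_{\cE}(\tilde r)\le1+(1+\beta)\sum_j\EE(\tilde y_j)_- .
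\end{equation}

To bound the right side, let $\gamma_j=-\hat y_j/\nu_j$. Then
\[
(\tilde y_j)_-\le\frac1{n_c\beta}+\nu_j(\gamma_j/L-1)_+ ,
\]
and $\gamma_j$ is the inner product of $\xi$ with a vector of norm at most one. If $L=\sqrt n$, the last term vanishes. Otherwise $L^2=1+2\ln\beta$. The variable $\gamma_j$ is symmetric and its even moments are at most those of a standard Gaussian, so $\EE e^{L\gamma_j}\le e^{L^2/2}$. The inequality $a_+\le e^{L^2a-1}/L^2$ then yields
\[
\EE(\gamma_j/L-1)_+\le e^{-L^2/2-1}\le\frac1{4\beta}.
\]
In both cases, the right side of \eqref{eq:key} is at most $1+(1+\beta)\cdot3/(2\beta)\le4$.

To bound the left side, note that $h_{\cE}$ is a seminorm and $\hat r$ is symmetric. Hence
\[
\EE h_{\cE}(\tilde r)\ge\frac1L\,\EE h_{\cE}(\hat r)=\frac1L\sum_i\EE\|E_i^\top\Sigma^{1/2}\xi\| .
\]
For a standard Gaussian vector $\chi$ and any matrix $S$, concavity of the square root gives $\EE\|S\chi\|\ge\sqrt{2/\pi}\,\|S\|_F$. Moreover, $\EE\|S\chi\|=\EE\|S\xi\|\cdot\EE\|\chi\|/\sqrt n\le\EE\|S\xi\|$. The claim follows from $4\sqrt{\pi/2}<5.1$.
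\end{proof}

\subsection{Existence of a tube}

Lemma~\ref{lem:adv} is dual to a scaled bounded real inequality. For a symmetric matrix $Q$, a matrix $Y$ and weights $\lambda_i,d_j\ge0$, define
\[
\mathbf M(Q,Y,\lambda,d)=
\begin{pmatrix}
Q-\sum_i\lambda_iE_iE_i^\top&0&AQ+BY\\
0&\diag(d)&CQ+DY\\
(AQ+BY)^\top&(CQ+DY)^\top&Q
\end{pmatrix}.
\]
Fix a stabilizing gain $K_0$ and $P\succ0$ with $P\succ A_{K_0}PA_{K_0}^\top$. If $Q_0$ is a sufficiently small positive multiple of $P$, a Schur complement shows that
\begin{equation}\label{eq:slater}
\mathbf M_0=\mathbf M(Q_0,K_0Q_0,0,\mathbf 1/4)\succeq2\varepsilon I
\end{equation}
for some $\varepsilon>0$. For $\mu\in\cM$, let $\cG(\mu)$ be the convex set of all $(Q,Y,\lambda,d)$ with
\begin{equation}\label{eq:G}
\mathbf M(Q,Y,\lambda,d)\succeq\varepsilon I,\qquad
\lambda>0,\qquad\sum_i\lambda_i^{-1}\le64L^2,\qquad\sum_j\nu_j^2d_j\le1 .
\end{equation}

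\begin{lemma}\label{lem:feas}
Under Assumption~\ref{ass:tol}, $\cG(\mu)$ is nonempty for every $\mu\in\cM$.
\end{lemma}

\begin{proof}
Call $(\lambda,d)$ admissible if $\lambda>0$, $\sum_i\lambda_i^{-1}\le32L^2$, $d\ge0$ and $\sum_j\nu_j^2d_j\le1$. The vector $d=\mathbf 1/4$ meets its conditions because $\sum_j\nu_j\le2$. It suffices to achieve $\mathbf M\succ0$ with admissible weights, since the average of such a point and the point in \eqref{eq:slater} satisfies \eqref{eq:G}.

Suppose that this is impossible. By separation, there is a nonzero $\Xi\succeq0$ with $\tr(\Xi\mathbf M)\le0$ for all $Q,Y$ and all admissible weights. Regard $\Xi$ as the covariance of a zero-mean vector $(q,y,-p)$, and let $r=A^\top q+C^\top y$. The coefficients of the free variables $Y$ and $Q$ must vanish:
\begin{equation}\label{eq:dual}
\EE[(B^\top q+D^\top y)p^\top]=0,\qquad
\Cov q+\Cov p=\EE[rp^\top+pr^\top].
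\end{equation}
What remains is $\sum_jd_j\EE y_j^2\le\sum_i\lambda_i\EE\|E_i^\top q\|^2$. Optimizing over the admissible weights gives
\begin{equation}\label{eq:dual2}
\sqrt{32}\,L\,|y|_\nu\le\sum_i\big(\EE\|E_i^\top q\|^2\big)^{1/2}.
\end{equation}

Let $(q',y',r')$ be the linear regression of $(q,y,r)$ on $p$. Then $r'=A^\top q'+C^\top y'$, $\EE[r'p^\top]=\EE[rp^\top]$ and $|y'|_\nu\le|y|_\nu$. By \eqref{eq:dual}, we have $B^\top q'+D^\top y'=0$ and
\[
\Cov q'\preceq\Cov q=\Cov r'-\Cov(r'-p)\preceq\Cov r' .
\]
Lemma~\ref{lem:adv} applies to $(q',y')$. Since $\Cov q\preceq\Cov r'$, it bounds the right side of \eqref{eq:dual2} by $5.1L|y|_\nu$. As $5.1<\sqrt{32}$, both sides of \eqref{eq:dual2} vanish. Thus $\tr(\Xi\mathbf M)$ does not depend on $\lambda$, and $\tr(\Xi\mathbf M_0)\le0$. This contradicts \eqref{eq:slater}.
\end{proof}

The following estimate is a weighted version of the argument in \cite{boyddoyle}.

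\begin{lemma}\label{lem:hankel}
If $(Q,Y,\lambda,d)\in\cG(\mu)$, then $K=YQ^{-1}$ is stabilizing and $\mu^\top\ell(K)\le16nL$.
\end{lemma}

\begin{proof}
A Schur complement of $\mathbf M\succ0$ gives, for all $(q,y)\ne0$,
\begin{equation}\label{eq:diss}
\|A_K^\top q+C_K^\top y\|_Q^2+\sum_i\lambda_i\|E_i^\top q\|^2<\|q\|_Q^2+\sum_jd_jy_j^2 .
\end{equation}
Setting $y=0$ shows that $A_K$ is stable. For a finitely supported sequence $y(t)$, let $q_0=\sum_{t\ge0}(A_K^\top)^tC_K^\top y(t)$. Iterating \eqref{eq:diss}, first along this sequence and then with $y=0$, yields
\begin{equation}\label{eq:hankel}
\sum_{t\ge0}\sum_i\lambda_i\|E_i^\top(A_K^\top)^tq_0\|^2\le\|q_0\|_Q^2\le\sum_{t\ge0}\sum_jd_jy_j(t)^2 .
\end{equation}

Let $H_{ji}$ be the infinite Hankel matrix whose block $(t,t')$ is the row vector $\row_j(C_K)A_K^{t+t'}E_i$. By \eqref{eq:hankel}, the operator with blocks $\sqrt{\lambda_i/d_j}\,H_{ji}$ has norm at most one. Its rank is at most $n$, so
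\[
\sum_{i,j}\frac{\lambda_i}{d_j}\|H_{ji}\|_F^2\le n .
\]
Each row vector in \eqref{eq:ell} appears on the block diagonal or on the first block superdiagonal of $H_{ji}$. The sum of the norms along either diagonal is the inner product of $H_{ji}$ with a partial isometry. It is therefore at most the nuclear norm of $H_{ji}$, and hence at most $\sqrt n\|H_{ji}\|_F$. By the Cauchy--Schwarz inequality and \eqref{eq:G},
\[
\mu^\top\ell(K)\le2\sqrt n\sum_{i,j}\nu_j\|H_{ji}\|_F
\le2n\Big(\sum_j\nu_j^2d_j\Big)^{1/2}\Big(\sum_i\lambda_i^{-1}\Big)^{1/2}\le16nL .\qedhere
\]
\end{proof}

So far the gain depends on $\mu$. A fixed-point argument removes this dependence and gives our first main result.

\begin{theorem}\label{thm:upper}
In the setting of Section~\ref{sec:problem}, let the constraints have asymmetry $\beta$ and let $\cW$ have eccentricity at most $\kappa$. Then
\[
\frac{\rho^*}{\rt}\le16\,n\,\kappa\,\min\{\sqrt n,\sqrt{1+2\ln\beta}\}.
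\]
More precisely, if $16n\kappa L\,\cW$ is tolerable, then $\cW$ is tube certifiable with a single steady state as terminal set.
\end{theorem}

\begin{proof}
First let Assumption~\ref{ass:tol} hold. Define $\bar\cG$ by \eqref{eq:G}, with the last condition replaced by $d_j\le(n_c\beta)^2$ for all $j$. This closed convex set contains every $\cG(\mu)$.

It is also bounded. On $\bar\cG$, with $K=YQ^{-1}$, we have $C_KQC_K^\top\preceq\diag(d)$. The matrix $(C\ \ D)$ has full column rank because $\cZ$ is bounded. Hence $Q$ and $KQK^\top$ are bounded, and so is $Y=KQ$. Finally, $\lambda_iE_iE_i^\top\preceq Q$ bounds $\lambda$.

On $\bar\cG$ the gain $K$ is continuous and stabilizing, so $\ell(K)$ is continuous. Consider the set-valued map of $\cM\times\bar\cG$ into itself given by
\[
\big(\mu,(Q,Y,\lambda,d)\big)\ \mapsto\
\Big(\operatorname*{arg\,max}_{\mu'\in\cM}\ \mu'^\top\ell(YQ^{-1})\Big)\times\cG(\mu).
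\]
Its graph is closed, and its values are convex and nonempty by Lemma~\ref{lem:feas}. By Kakutani's theorem it has a fixed point. At this point Lemma~\ref{lem:hankel} gives
\[
\max_{\mu'\in\cM}\mu'^\top\ell(K)=\mu^\top\ell(K)\le16nL .
\]
By \eqref{eq:lp}, $\cE/(16nL)$ is tube certifiable with a steady state as terminal set.

Now let $\cE\subseteq\cW\subseteq\kappa\cE$, and suppose that $16n\kappa L\,\cW$ is tolerable. Then its subset $16n\kappa L\,\cE$ is tolerable. By the first part, $\kappa\cE$ is tube certifiable, and the same tube certifies $\cW$. Applying this to all multiples of $\cW$ gives the bound on the ratio.
\end{proof}

The theorem also controls the size of the safe set. Let $\mathcal X_N$ be the feasible set of the MPSC problem with horizon $N$. It consists of all $x\in\{z_0\}\oplus\Omega$ such that $z_0$ can be steered to $\mathcal X_f$ in $N$ steps under the tightened constraints. Let $\mathcal X_N^0$ be the set of states that the undisturbed system can steer to the origin in $N$ steps within $\cZ$.

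\begin{corollary}
In the setting of Theorem~\ref{thm:upper}, let $\vartheta\in(0,1]$ and let $(16n\kappa L/\vartheta)\,\cW$ be tolerable. Then there are an MPSC design for $\cW$ and a point $z_s\in\XX$ such that $\{\vartheta z_s\}\oplus(1-\vartheta)\mathcal X_N^0\subseteq\mathcal X_N$ for all $N$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives a tube for $\cW/\vartheta$ that contains the origin and fits around a steady state $(z_s,v_s)$. Scale the tube by $\vartheta$ and take $\mathcal X_f=\{\vartheta z_s\}$. If $(z_i,v_i)$ is a trajectory in $\cZ$ that ends at the origin, then $\vartheta(z_s,v_s)+(1-\vartheta)(z_i,v_i)$ ends in $\mathcal X_f$. It satisfies the tightened constraints by convexity.
\end{proof}

\begin{remark}\label{rem:sym}
With symmetric constraints, a skewed disturbance is harmless. If $\cC$ is invariant for $\cW$, then $(\cC\oplus(-\cC))/2$ is invariant for $\cE=(\cW\oplus(-\cW))/2$, and $\cW\subseteq2\cE$. For every box $\cW$ that contains the origin, Theorem~\ref{thm:upper} therefore gives $\rho^*/\rt\le32n$ when $\beta=1$, regardless of $\kappa$.
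\end{remark}

\subsection{Iterative design of the tube}

The fixed point can be replaced by a short sequence of convex programs if several gains are allowed. Start with $\cM_1=\cM$ and repeat the following for $t=1,\dots,5n_c$.
\begin{enumerate}
\item Let $\mu_t$ be the center of the largest ellipsoid in $\cM_t$, with volume measured in the affine hull of $\cM$.
\item Find a point of $\cG(\mu_t)$ and set $K_t=YQ^{-1}$.
\item Set $\cM_{t+1}=\{\mu\in\cM_t\mid\mu^\top\ell(K_t)\ge\mu_t^\top\ell(K_t)\}$.
\end{enumerate}

\begin{proposition}
Under Assumption~\ref{ass:tol}, there are weights $\pi_t\ge0$ summing to one and a steady state $(z_s,v_s)$, given by a linear program, such that the policy
\[
u=v_s+\sum_t\pi_tK_te_t,\qquad e_t(k+1)=A_{K_t}e_t(k)+w(k),\qquad e_t(0)=0,
\]
is safe from $x(0)=z_s$ for all disturbances in $\cE/(32nL)$.
\end{proposition}

\begin{proof}
Suppose that some $\mu^*\in\cM$ has $\mu^{*\top}\ell(K_t)>32nL$ for all $t$. By Lemma~\ref{lem:hankel}, $\mu_t^\top\ell(K_t)\le16nL$. Thus every step is a proper cut, and since $\ell\ge0$, the set $(\{\mu^*\}\oplus\cM)/2$ survives all cuts. The largest inscribed ellipsoid therefore retains at least a fraction $2^{-n_c}$ of its initial volume.

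A cut through the center of the largest inscribed ellipsoid, however, multiplies the largest inscribed volume by at most $0.85$ \cite{khachiyan}. Since $0.85^5<1/2$, no such $\mu^*$ exists. By the minimax theorem, there are weights with $\mu^\top\sum_t\pi_t\ell(K_t)\le32nL$ on $\cM$. Under the stated policy $x=z_s+\sum_t\pi_te_t$, so \eqref{eq:lp} provides the steady state.
\end{proof}

\section{Limits of affine tube controllers}\label{sec:lower}

In view of Remark~\ref{rem:sym}, one might expect that a skewed disturbance does no harm beyond the factor $n$. We show that two asymmetric constraints suffice to make the factors $n$ and $\kappa$ multiply, up to a logarithm.

The construction models a reserve that must cover a fluctuating load. Holding the reserve drains a storage, which is recharged by the same disturbance that creates the load. A nonlinear controller holds only the reserve that is currently needed and pays for the average load. An affine controller has to pay for the peak load.

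\subsection{A reserve system}

Let $J\ge2$ be even and let $\tau_1,\dots,\tau_J\ge1$. Define
\begin{equation}\label{eq:g}
g_t=\sum_{i=1}^J\frac{(-1)^i}{\tau_i}\Big(1-\frac1{\tau_i}\Big)^t\quad(t\ge0),\qquad g_t=0\quad(t<0),
\end{equation}
with $0^0=1$. Then $\sum_tg_t=0$ and $\|g\|_1=\sum_t|g_t|\le J$.

\begin{assumption}\label{ass:window}
There are $c\in[0,\|g\|_1)$, $\theta\in(0,1/2]$ and $M>0$ such that
\[
\sum_{k\in I}|(g*s)(k)|\le c\sum_{k\in I}s(k)+\theta|I|+M
\]
for all $s:\ZZ\to[0,1]$ and all finite intervals $I\subset\ZZ$.
\end{assumption}

Fix $\delta\in[0,1/2]$ and let $\bar u=c\delta+\theta$. The system has a scalar input $u$, a scalar disturbance $\omega\in[-\delta,1-\delta]$ and $J+3$ states:
\begin{equation}\label{eq:plant}
\begin{aligned}
a_i(k+1)&=(1-1/\tau_i)\,a_i(k)+\omega(k)/\tau_i,\qquad i=1,\dots,J,\\
x_\varphi(k+1)&=\varphi(k):=\textstyle\sum_i(-1)^ia_i(k),\\
x_u(k+1)&=u(k),\\
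b(k+1)&=b(k)+u(k)-c\,\omega(k).
\end{aligned}
\end{equation}
Here $\varphi$ is the load, $\bar u+u$ is the reserve, and $b$ is the deficit of the storage. The constraints are
\begin{equation}\label{eq:con}
|x_\varphi|\le\bar u+x_u,\qquad |x_u|\le J,\qquad |a_i|\le1,\qquad |b|\le M+c,\qquad |u|\le J .
\end{equation}
This is an instance of Section~\ref{sec:problem} in which $\cW$ is a line segment. It is stabilizable, because $u$ acts on the integrator $b$ and all other modes are stable. Only the two inequalities $(\pm x_\varphi-x_u)/\bar u\le1$ lack a mirror image. Their left sides are at least $-1-2J/\bar u$ on $\cZ$, so
\begin{equation}\label{eq:beta}
\beta\le1+2J/\theta .
\end{equation}

\begin{lemma}\label{lem:reserve}
Under Assumption~\ref{ass:window}, system \eqref{eq:plant}--\eqref{eq:con} satisfies
\[
\rho^*\ge1,\qquad\ra\le\frac{2(c\delta+\theta)}{\|g\|_1-c}.
\]
\end{lemma}

\begin{proof}
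Start at the origin and apply the state feedback
\begin{equation}\label{eq:fb}
u=\max\{|\varphi|-\bar u,\,-b\}.
\end{equation}
Put $s(k)=\omega(k)+\delta$ for $k\ge0$ and $s(k)=\delta$ for $k<0$. Since $\sum_tg_t=0$, we have $\varphi(k+1)=(g*s)(k)$. The quantity $\tilde b=b+u$ satisfies $\tilde b(0)=0$ and
\[
\tilde b(k+1)=\max\{0,\ \tilde b(k)+|(g*s)(k)|-c\,s(k)-\theta\}.
\]
Summing from the last time at which $\tilde b$ was zero and using Assumption~\ref{ass:window} gives $0\le\tilde b\le M$. Hence $-c\le b\le M+c$. Further, $|a_i|\le1$ and $|\varphi|\le J$. Since $c\le J$ and $\bar u\le J$, the feedback satisfies $|u|\le J$ and $|\varphi|\le\bar u+u$. All constraints hold, and $\rho^*\ge1$.

Now suppose that an affine policy is safe from some initial state for $\omega\in\rho[-\delta,1-\delta]$. Let $u^\circ(k)$ be its input under the constant disturbance $\omega^\circ=\rho(1/2-\delta)$. Fix $k$ and consider the two disturbance histories
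\[
\omega^\pm(k-1-t)=\omega^\circ\pm\frac\rho2\operatorname{sign}g_t,\qquad t=0,\dots,k-1 .
\]
The policy is affine, so the resulting inputs satisfy $u^+(k)+u^-(k)=2u^\circ(k)$. The first constraint in \eqref{eq:con}, taken at time $k+1$, gives
\[
\rho\sum_{t<k}|g_t|=\varphi^+(k)-\varphi^-(k)\le2\bar u+2u^\circ(k).
\]
Under the constant disturbance $b$ remains bounded, so the time average of $u^\circ$ converges to $c\,\omega^\circ\le c\rho/2$. Averaging over $k$ yields $\rho\|g\|_1\le2\bar u+c\rho$.
\end{proof}

\subsection{Choice of the load filter}

We need a filter with $\|g\|_1$ of order $J$ for which $c$ and $\theta$ are both small. A truncated singular integral has this property. We use the Calder\'on--Zygmund theorem on $\ZZ$ in the following form \cite[Chapter III]{coifman}. If the Fourier transform of a summable sequence $g$ is bounded by $\Gamma$, and $|g_{t+1}-g_t|\le\Gamma(1+|t|)^{-2}$ for all $t$, then
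\begin{equation}\label{eq:cz}
\#\{k\mid|(g*f)(k)|>\sigma\}\le c_1\Gamma\,\|f\|_1/\sigma
\end{equation}
for all summable $f$ and all $\sigma>0$.

\begin{lemma}\label{lem:cz}
Let $\tau_i=100^i$. Then $\|g\|_1\ge J/2$. For every $\theta\in(0,1/2]$, the inequality in Assumption~\ref{ass:window} holds with $c=c_2\ln(1/\theta)$ and $M=\sum_tt|g_t|$.
\end{lemma}

\begin{proof}
The $i$th term of \eqref{eq:g} has total absolute mass one. At most $0.1+e^{-10}<1/4$ of it lies outside $[\tau_i/10,10\tau_i)$. These intervals are disjoint, so the triangle inequality on each of them gives $\|g\|_1\ge J(3/4-1/4)=J/2$.

Up to a common delay and its sign, the $i$th term has the frequency response $G_i=1/(1+\tau_i(\zeta-1))$ with $|\zeta|=1$. Put $\Delta=|\zeta-1|$. From $|G_i|\le1$ and $|1-G_i|=\tau_i\Delta|G_i|$ we obtain $|1-G_i|\le\tau_i\Delta$ and $\tau_i\Delta|G_i|\le2$. We use the first bound when $\tau_i\Delta\le1$ and the second otherwise. An alternating sum of ones has modulus at most one, and the remaining terms form two geometric series. Thus $|\sum_i(-1)^iG_i|\le5$.

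Moreover, $|g_0|\le1$ and $|g_{t+1}-g_t|\le\sum_i\tau_i^{-2}e^{-t/\tau_i}$ for $t\ge0$. Since the $\tau_i$ are geometric, this sum is at most an absolute constant times $(1+t)^{-2}$. Hence \eqref{eq:cz} holds with $\Gamma$ independent of $J$.

Now fix $s$ and $I$. The values of $s$ before $I$ contribute at most $\sum_tt|g_t|=M$ to $\sum_{k\in I}|(g*s)(k)|$, and those after $I$ contribute nothing. Let $f$ equal $s$ on $I$ and zero elsewhere. Every $a\ge0$ satisfies
\[
a\le\theta+\int_\theta^1\mathbf 1_{\{a>\sigma\}}\,d\sigma+a^2 .
\]
We apply this to $a=|(g*f)(k)|$ and sum over $I$. By \eqref{eq:cz}, Parseval's identity and $f^2\le f$,
\[
\sum_{k\in I}|(g*f)(k)|\le\theta|I|+\big(c_1\Gamma\ln(1/\theta)+25\big)\|f\|_1 .
\]
Since $\ln(1/\theta)\ge\ln2$, the claim follows.
\end{proof}

This gives our second main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,n_0>0$ with the following property. For all $n\ge n_0$ and $1\le\kappa\le e^{c_0n}$, there is a system as in Section~\ref{sec:problem} with $n$ states, one input, $\beta\le5n\kappa$, and a line segment $\cW$ of eccentricity at most $\kappa$, such that
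\[
\frac{\rho^*}{\rt}\ge\frac{\rho^*}{\ra}\ge\frac{c_0\,n\,\kappa}{\ln(1+\kappa)} .
\]
\end{theorem}

\begin{proof}
Let $J$ be the largest even integer with $J+3\le n$. If necessary, add an idle state with $x(k+1)=0$ and $|x|\le1$. Take $\delta=\theta=1/(1+\kappa)$ and the filter of Lemma~\ref{lem:cz}. The eccentricity is at most $(1-\delta)/\delta=\kappa$, and \eqref{eq:beta} gives $\beta\le5n\kappa$.

For small $c_0$ and large $n_0$ we have $c=c_2\ln(1+\kappa)\le J/4$, so Assumption~\ref{ass:window} holds. Lemma~\ref{lem:reserve} yields
\[
\frac{\rho^*}{\ra}\ge\frac{J/4}{2(c+1)\theta}=\frac{J(1+\kappa)}{8(c_2\ln(1+\kappa)+1)} .
\]
Decreasing $c_0$ if necessary completes the proof.
\end{proof}

\begin{remark}
The bound on $\ra$ applies to disturbance feedback \cite{goulart} and to system level parametrizations \cite{sls} of any order. For $\rho>\ra$, no robust MPC scheme has a terminal set that is kept invariant by an affine policy, so neither a longer horizon nor an iterative enlargement of such a set can help. The bound does not apply if a nonlinear terminal controller such as \eqref{eq:fb} is supplied, which the general scheme in \cite[Section III-A]{wz} permits.
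\end{remark}

\subsection{Centered disturbance sets}

If the nominal model is centered, the eccentricity is bounded by the dimension. The two theorems then determine the worst case as a function of $n$, up to logarithms.

\begin{corollary}\label{cor:centered}
Consider all systems as in Section~\ref{sec:problem} with $n$ states for which the centroid of $\cW$, taken in its affine hull, is the origin. For large $n$, the supremum of $\rho^*/\rt$ over those with $\beta\le5n^2$ is
\[
\Omega\big(n^2/\ln n\big)\qquad\text{and}\qquad O\big(n^2\sqrt{\ln n}\big).
\]
The same bounds hold for $\rho^*/\ra$, and the lower bound is attained with a simplex $\cW$. For arbitrary $\beta$, both ratios are at most $16n^{5/2}$.
\end{corollary}

\begin{proof}
Let $m\le n$ be the dimension of $\cW$. Choose coordinates in which the uniform distribution on $\cW$ has identity covariance. By \cite[Theorem 4.1]{kls}, $\cW$ contains the ball of radius $\sqrt{(m+2)/m}$ about the origin and lies in the ball of radius $\sqrt{m(m+2)}$. Its eccentricity is therefore at most $m\le n$, and Theorem~\ref{thm:upper} gives the upper bounds.

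For the lower bound, let $J$ be the largest even integer with $2J+3\le n$, and take $\delta=\theta=1/(J+1)$ with the filter of Lemma~\ref{lem:cz}. Let $(s_0,\dots,s_J)$ range over the probability simplex. Drive \eqref{eq:plant} with $\omega=s_0-\delta$. Add states $x_i'(k+1)=s_i(k)-\delta$ with $|x_i'|\le1$ for $i=1,\dots,J$, and fill up with idle states. Then $\cW$ is a simplex with centroid at the origin, and $\beta\le5n^2$ by \eqref{eq:beta}.

The feedback \eqref{eq:fb} is still safe. An affine policy for the simplex restricts, on the segment $s_1=\dots=s_J$, to an affine policy for \eqref{eq:plant}. For large $n$ we have $c=c_2\ln(J+1)\le J/4$, so Lemma~\ref{lem:reserve} gives $\rho^*/\ra\ge J(J+1)/(8(c+1))$.
\end{proof}

\section{Application to an example}\label{sec:example}

The systems in Theorem~\ref{thm:lower} have widely separated time constants. The interaction of the two asymmetries is already visible with five states and moderate parameters.

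Take $J=2$, $\tau_1=1$ and $\tau_2=1/\eta$ with $0<\eta\le1/4$. The load is then a first-order high-pass filter of the disturbance, and $\|g\|_1=2-2\eta$. For $s:\ZZ\to[0,1]$, let $a(k)\in[0,1]$ be the bounded solution of $a^+=a+\eta(s-a)$, where $a^+=a(k+1)$. Then $|g*s|=(1-\eta)|s-a|$. We combine the relations
\[
|s-a|\le s+a-2sa,\qquad 2sa=2a^2+\frac{(a^+)^2-a^2}{\eta}-\eta(s-a)^2,\qquad a=s-\frac{a^+-a}{\eta}
\]
with $(s-a)^2\le|s-a|$ and $-2a^2\le-4\eta a+2\eta^2$. This gives
\[
|g*s|\le(2-4\eta)s+2\eta^2-\frac{V(a^+)-V(a)}{\eta},\qquad V(a)=a^2+(1-4\eta)a\in[0,2].
\]
Summing over an interval verifies Assumption~\ref{ass:window} with $c=2-4\eta$, $\theta=2\eta^2$ and $M=2/\eta$. By Lemma~\ref{lem:reserve},
\[
\frac{\rho^*}{\rt}\ge\frac{\rho^*}{\ra}\ge\frac{\eta}{2\delta+2\eta^2}.
\]
For $\delta=\eta^2$ the eccentricity is $\kappa=\eta^{-2}-1$, and the conservatism is at least $\sqrt\kappa/4$.

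For the one-sided disturbance $\omega\in[0,1]$, the conservatism is at least $1/(2\eta)$ and has no bound in terms of the dimension. With $\eta=10^{-3}$, the feedback \eqref{eq:fb} tolerates all disturbances in $[0,1]$, while no tube certifies $[0,\rho]$ for any $\rho>0.002$. By Remark~\ref{rem:sym}, a five-state system with a scalar disturbance and symmetric constraints cannot lose more than a factor $160$.

\section{Conclusion}

We have compared tube-based safety certification with arbitrary causal control for linear systems under general polytopic constraints. One static gain loses at most a factor $n\kappa$, up to a constant and the square root of the logarithm of the constraint asymmetry. For large $n$ and $\kappa\le e^{c_0n}$, no affine policy improves this worst case by more than logarithmic factors. For centered disturbance sets and $\beta\le5n^2$, the worst-case conservatism is quadratic in the state dimension up to logarithms.

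Two questions remain open. We do not know whether the dependence on $\beta$ can be removed. For general symmetric disturbance sets, John's theorem gives $\kappa\le\sqrt n$, and we do not know whether the resulting exponent $3/2$ can be lowered to one.

\end{document}
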